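\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Outer Bi-Lipschitz Extensions via Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahabadi, Makarychev, Makarychev, and Razenshteyn proved that a map with distortion $D$ from a subset of $\R^n$ to $\R^m$ extends to a map from $\R^n$ to $\R^{m+n}$ with distortion at most $3D$. They also proved that a map with distortion $1+\eps$ from a subset of $\R$ to $\R$ extends to a map from $\R$ to $\R^2$ with distortion $1+O(1/\log^2(1/\eps))$. We simplify both proofs.
\begin{itemize}
\item For the first theorem, we reweight the known construction so that its analysis becomes a single chain of inequalities. The bound improves to $2D+1$. An optional extra step gives $2D$.
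\item For the second theorem, we replace the decomposition of permutations and the gluing of spirals by one explicit formula.
\end{itemize}
\end{abstract}

\section{Introduction}
This paper concerns extensions of maps between Euclidean spaces that neither stretch nor shrink distances too much. Stretching is controlled by the Kirszbraun theorem~\cite{K34}: a Lipschitz map from a subset of $\R^n$ to $\R^m$ extends to all of $\R^n$ with no increase in its Lipschitz constant. Shrinking cannot be controlled inside $\R^m$. For example, a non-monotone injection of three points of the line into the line has no continuous injective extension.

\paragraph{Outer bi-Lipschitz extension.}
Mahabadi, Makarychev, Makarychev, and Razenshteyn~\cite{MMMR} showed that the obstruction disappears when the extension may use new coordinates, and they applied this fact to dimension reduction.

\begin{definition}[Outer extension~\cite{MMMR}]
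Let $X\subset\R^n$ and $f:X\to\R^m$. We call $F:\R^n\to\R^m\oplus\R^k$ an outer extension of $f$ if $F(x)=f(x)\oplus 0$ whenever $x\in X$.
\end{definition}

\subsection{Results}
\paragraph{Arbitrary distortion.}
The main extension theorem of~\cite{MMMR} (Theorem~1.2 there) is the following statement with the bound $3D$.

\begin{theorem}\label{thm:main}
Every map $f:X\to\R^m$ with $X\subset\R^n$ and distortion at most $D$ has an outer extension $F:\R^n\to\R^{m+n}$ with distortion at most $2D+1\le 3D$.
\end{theorem}

We use the same two applications of the Kirszbraun theorem as~\cite{MMMR}, and the same map up to the weight on the new coordinates. The simplification is in the analysis. The proof in~\cite{MMMR} estimates expansion and contraction separately; for the latter, it splits into two cases and minimizes a quadratic polynomial. We replace these steps by the single line~\eqref{eq:chain}. The original proof is already short, so the saving is small in absolute terms. However, the new analysis explains the choice of weight, gives a better constant, and shows which part of the construction can be varied. Varying that part gives a further improvement.

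\begin{theorem}\label{thm:two}
In Theorem~\ref{thm:main}, the bound $2D+1$ can be replaced by $2D$.
\end{theorem}

\paragraph{Near-isometric maps.}
The longest proof in~\cite{MMMR} is that of the next result (Theorem~1.4 there). Its bound is optimal by~\cite[Theorem~1.3]{MMMR}.

\begin{theorem}\label{thm:line}
Let $0<\eps<1$. Every map $f:X\to\R$ with $X\subset\R$ and distortion at most $1+\eps$ has an outer extension $F:\R\to\R^2$ with distortion $1+O(1/\log^2(1/\eps))$.
\end{theorem}

Here we change the construction as well as the analysis. The original proof reduces to finite $X$, shows that the permutation induced by $f$ avoids two patterns, and decomposes it into a laminar family of flips. It then inserts two spirals per flip and examines each type of pair of points. We define $F$ directly by formula~\eqref{eq:F}, and bound its contraction by projecting onto one direction.

\paragraph{Prior Work and Sources of the Ideas.}
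The closest work is~\cite{MMMR}. As reported there, Alestalo and V\"ais\"al\"a~\cite[Theorem~5.5]{AV97} had earlier obtained the bound $\sqrt7D^2$ by a similar method. The underlying device is a composition of two shears, known in topology as Klee's trick~\cite{Klee}. A bi-Lipschitz version without explicit constants appears in~\cite[Lemma~3.6]{BFJ}. Our identity~\eqref{eq:recover} amounts to undoing the second shear.

In the proof of Theorem~\ref{thm:line}, we take two ideas from~\cite{MMMR}: a logarithmic spiral reverses direction cheaply, and a near-isometry can reverse direction only between widely separated scales. The auxiliary function $\rho$ below is a version of the hyperbolic distance between intervals; for related uses of hyperbolic geometry, see Trotsenko and V\"ais\"al\"a~\cite{TV99} and Ibragimov~\cite{Ibr}. The final estimate adapts the classical argument that a curve whose tangent angle has small mean oscillation has chords almost as long as its arcs. We do not rely on any result from these works.

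\paragraph{Roadmap.}
Section~\ref{sec:main} contains the proof of Theorem~\ref{thm:main}, followed by the modification that yields Theorem~\ref{thm:two}. Section~\ref{sec:line} contains the proof of Theorem~\ref{thm:line}.

\subsection{Preliminaries}
All norms and direct sums are Euclidean. A map $f$ has \emph{distortion at most} $D\ge1$ if, after multiplying it by a positive constant, we have
\begin{equation}\label{eq:norm}
\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|\qquad\text{for all }x,y\text{ in its domain.}
\end{equation}
The three theorems are invariant under rescaling $f$ and are trivial for empty $X$. So we assume throughout that $X\neq\emptyset$ and that $f$ itself satisfies~\eqref{eq:norm}.

\begin{theorem}[Kirszbraun~\cite{K34}]
Every $L$-Lipschitz map from a subset of $\R^n$ to $\R^m$ is the restriction of an $L$-Lipschitz map from $\R^n$ to $\R^m$.
\end{theorem}

\section{Outer bi-Lipschitz extension}\label{sec:main}
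\subsection{Proof of the main theorem}
\noindent\textit{Overview of the proof.}
Regard a Lipschitz extension $u$ of $f$ as an encoder, and a Lipschitz extension $v$ of $f^{-1}$ as a decoder. The new coordinates store the decoding error $r$, which vanishes on $X$. If we add the distances in the two blocks, the pair $(u,r)$ has distortion at most $D+(D+1)$ by the triangle inequality. The Cauchy--Schwarz inequality with weights $D$ and $D+1$ transfers this bound to the Euclidean norm with no loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the Kirszbraun theorem, $f$ has a $D$-Lipschitz extension $u:\R^n\to\R^m$, and $f^{-1}$ has a $1$-Lipschitz extension $v:\R^m\to\R^n$. Define $r:\R^n\to\R^n$ by
\begin{equation}\label{eq:recover}
x=v(u(x))+r(x),
\end{equation}
and let $F=u\oplus\sqrt{D/(D+1)}\;r$. Since $r=0$ on $X$, this is an outer extension of $f$.

Given $x,y\in\R^n$, write $\ell=\|x-y\|$, $A=\|u(x)-u(y)\|$, and $B=\|r(x)-r(y)\|$. Then $A\le D\ell$, and \eqref{eq:recover} gives $|B-\ell|\le A$; in particular, $B\le(D+1)\ell$. Using Cauchy--Schwarz in the middle step, we get
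\begin{equation}\label{eq:chain}
\ell^2\;\le\;(A+B)^2\;\le\;(2D+1)\Bigl(\frac{A^2}{D}+\frac{B^2}{D+1}\Bigr)\;\le\;(2D+1)^2\ell^2 .
\end{equation}
The third expression equals $\frac{2D+1}{D}\|F(x)-F(y)\|^2$, so $F$ has distortion at most $2D+1$.
\end{proof}

\subsection{Improving the constant}
The inequality $\ell\le A+B$ uses no property of the encoder. We may therefore replace $u$ by an encoder for which $A$ and $B$ cannot both be as large as above.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Keep $u$ and $v$, and let $c=1/(2D^2)$. For each $x\in\R^n$, the map $z\mapsto u\bigl((1-c)x+c\,v(z)\bigr)$ is a contraction of $\R^m$, so it has a unique fixed point $w(x)$. If $x\in X$, this fixed point is $f(x)$. Put $p(x)=v(w(x))$ and $r(x)=x-p(x)$. Then $F=w\oplus r$ is an outer extension of $f$.

Let $\ell=\|x-y\|$, $A=\|w(x)-w(y)\|$, and $B=\|r(x)-r(y)\|$. Since $u$ is $D$-Lipschitz,
\begin{align*}
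2cA^2=A^2/D^2&\le\|(1-c)(x-y)+c\,(p(x)-p(y))\|^2\\
&=(1-c)\ell^2+c\|p(x)-p(y)\|^2-c(1-c)B^2 .
\end{align*}
As $\|p(x)-p(y)\|\le A$, we obtain $cA^2+c(1-c)B^2\le(1-c)\ell^2$, and hence $A^2+B^2\le\ell^2/c$. Thus
\[
\ell^2\le(A+B)^2\le2(A^2+B^2)=2\|F(x)-F(y)\|^2\le4D^2\ell^2.\qedhere
\]
\end{proof}

\section{Near-isometric maps from $\R$ to $\R$}\label{sec:line}
We now prove Theorem~\ref{thm:line}. Thus $f$ satisfies~\eqref{eq:norm} with $D=1+\eps<2$. Extending $f$ by continuity, we may assume that $X$ is closed. We identify $\R^2$ with $\mathbb C$ and put
\[
\delta=\frac{\pi}{\ln(1/\eps)}.
\]

\noindent\textit{Overview of the proof.}
We assign to every interval an angle that changes slowly with the scale and, when the endpoints are in $X$, records whether $f$ swaps them. To define $F(t)$, we start from the image of the nearest point of $X$. We move in the direction given by the angle of the largest interval centered at $t$ whose interior misses $X$.

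\subsection{Assigning angles to intervals}
An \emph{interval} means a compact interval $I$ of positive length $|I|$. An interval $[a,b]$ with $a,b\in X$ is \emph{positive} if $f(a)<f(b)$, and \emph{negative} otherwise.

\begin{lemma}\label{lem:angle}
There is a real function $\theta$ on the set of all intervals that equals $0$ on positive intervals, equals $\pi$ on negative intervals, and satisfies
\begin{equation}\label{eq:slow}
|\theta(I)-\theta(K)|\le\delta\ln\frac{|K|}{|I|}\qquad\text{whenever }I\subset K.
\end{equation}
\end{lemma}

\begin{proof}
Let $I\vee J$ be the smallest interval containing $I$ and $J$. With the convention $\inf\emptyset=\infty$, set
\[
\rho(I,J)=\ln\frac{|I\vee J|^2}{|I|\,|J|}\ge0,\qquad
\theta(I)=\min\Bigl(\pi,\ \delta\inf_{J\text{ positive}}\rho(I,J)\Bigr).
\]
If $I\subset K$, then
\[
|I\vee J|\le|K\vee J|\le|I\vee J|+|K|-|I|\le|I\vee J|\cdot|K|/|I|.
\]
So $|\rho(I,J)-\rho(K,J)|\le\ln(|K|/|I|)$ for every $J$, which gives~\eqref{eq:slow}. Since $\rho(I,I)=0$, the function $\theta$ vanishes on positive intervals.

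Now let $I$ be negative and $J$ positive. The interval $I\vee J=[a,b]$ has endpoints in $X$, and its sign is opposite to that of one of $I,J$; call that one $[a',b']$. The increment of $f$ over $[a',b']$ opposes its increment over $[a,b]$, so
\[
b-a\le|f(b)-f(a)|\le|f(a')-f(a)|+|f(b)-f(b')|\le(1+\eps)\bigl((b-a)-(b'-a')\bigr).
\]
Therefore $b'-a'\le\eps(b-a)$ and $\rho(I,J)\ge\ln(1/\eps)$. Hence $\theta(I)=\pi$.
\end{proof}

\subsection{Construction of the map}
A \emph{gap} is a connected component of $\R\setminus X$. Let $\lambda=|f(b)-f(a)|/(b-a)$ on a bounded gap $(a,b)$, and $\lambda=1$ on an unbounded gap, so that $1\le\lambda\le1+\eps$. Let $d(t)$ be the distance from $t$ to $X$. We set $F=f$ on $X$. For $t\notin X$, we take a point $p\in X$ nearest to $t$ and set
\begin{equation}\label{eq:F}
F(t)=f(p)+\lambda\,(t-p)\,e^{i\varphi(t)},\qquad\text{where }\varphi(t)=\theta(I_t),\quad I_t=[t-d(t),\,t+d(t)].
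\end{equation}
The point $p$ is unique unless $t$ is the midpoint of a gap $(a,b)$. In that case $I_t=[a,b]$, and by Lemma~\ref{lem:angle} both choices give $F(t)=(f(a)+f(b))/2$.

On each half of a bounded gap, and on each unbounded gap, $p$ is constant and the intervals $I_t$ are nested, with lengths $2|t-p|$. By~\eqref{eq:slow}, $\varphi$ is locally Lipschitz there, and $\eta(t)=(t-p)\varphi'(t)$ satisfies $|\eta|\le\delta$ almost everywhere. Consequently,
\begin{equation}\label{eq:der}
F'(t)=\lambda\,e^{i\varphi(t)}\bigl(1+i\eta(t)\bigr)\qquad\text{for almost every }t\notin X.
\end{equation}
Also, $F(t)\to f(p)$ as $t\to p$ within the gap. So $F$ is $L$-Lipschitz on the closure of every gap, where $L=(1+\eps)\sqrt{1+\delta^2}$.

\subsection{Bounding the distortion}
\begin{proof}[Proof of Theorem~\ref{thm:line}]
Fix $x<y$ and let $\ell=y-x$. Cut $[x,y]$ at the first and last points of $X$ that it contains, if there are any. This gives at most one \emph{middle} piece, with endpoints in $X$, and at most two \emph{free} pieces, whose interiors miss $X$. The increment of $F$ over each piece is at most $L$ times its length in absolute value. Hence $|F(y)-F(x)|\le L\ell$.

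For the lower bound, we project onto the direction $e^{i\psi}$, where
\[
\psi=\theta(K),\qquad K=[x-d(x),\,y+d(y)].
\]
We claim that every piece $[a,b]$ satisfies
\begin{equation}\label{eq:piece}
\re\bigl(e^{-i\psi}(F(b)-F(a))\bigr)\ge(b-a)-C\delta^2\ell
\end{equation}
with an absolute constant $C$. Since $d$ is $1$-Lipschitz, for every $t\in[x,y]$ we have
\begin{equation}\label{eq:K}
[t-d(t),\,t+d(t)]\subset K\qquad\text{and}\qquad|K|\le2\ell+2d(t).
\end{equation}

\medskip\noindent\textbf{The middle piece.}
Taking $t=a$ in~\eqref{eq:K} gives $|K|\le2\ell$. Let $\omega=\theta([a,b])-\psi$. By~\eqref{eq:slow} and the inequality $\ln^2z\le z$ for $z\ge1$, we have $\omega^2\le2\delta^2\ell/(b-a)$. Since $b-a\le|f(b)-f(a)|\le2(b-a)$ and $\cos\omega\ge1-\omega^2/2$, the left side of~\eqref{eq:piece} is
\[
|f(b)-f(a)|\cos\omega\ge(b-a)(1-\omega^2)\ge(b-a)-2\delta^2\ell.
\]

\medskip\noindent\textbf{A free piece.}
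For $t\in(a,b)$, let $\omega(t)=\varphi(t)-\psi$. By~\eqref{eq:der} and $1\le\lambda\le2$, almost everywhere
\begin{equation}\label{eq:proj}
\re\bigl(e^{-i\psi}F'\bigr)=\lambda(\cos\omega-\eta\sin\omega)\ge\lambda\bigl(1-\omega^2/2-\delta|\omega|\bigr)\ge1-2\omega^2-\delta^2.
\end{equation}
By~\eqref{eq:slow} and~\eqref{eq:K}, $|\omega(t)|\le\delta\ln(1+\ell/d(t))$. Since $d(t)\ge\min(t-a,\,b-t)$,
\[
\int_a^b\omega(t)^2\,dt\le2\delta^2\ell\int_0^\infty\ln^2(1+1/s)\,ds .
\]
The last integral converges, so integrating~\eqref{eq:proj} over $[a,b]$ proves~\eqref{eq:piece}.

\medskip
Summing~\eqref{eq:piece} over the pieces, we conclude that
\[
(1-3C\delta^2)\,\ell\le|F(y)-F(x)|\le(1+\eps)\sqrt{1+\delta^2}\;\ell .
\]
Note that $\eps\le\delta^2$, again because $\ln^2z\le z$. If $3C\delta^2\le1/2$, then $F$ has distortion $1+O(\delta^2)$, as required. Otherwise $\delta$ is bounded below by an absolute constant, and Theorem~\ref{thm:main} with $n=m=1$ supplies an extension with distortion at most $5=1+O(\delta^2)$.
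\end{proof}

{\small
\begin{thebibliography}{MMMR18}
\bibitem[AV97]{AV97} P.~Alestalo and J.~V\"ais\"al\"a. Uniform domains of higher order III. \emph{Ann. Acad. Sci. Fenn. Math.}, 22:445--464, 1997.

\bibitem[BFJ20]{BFJ} L.~Birbrair, A.~Fernandes, and Z.~Jelonek. On the extension of bi-Lipschitz mappings. arXiv:2001.00753, 2020.

\bibitem[Ibr11]{Ibr} Z.~Ibragimov. Hyperbolizing hyperspaces. \emph{Michigan Math. J.}, 60:215--239, 2011.

\bibitem[Kir34]{K34} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22:77--108, 1934.

\bibitem[Kle55]{Klee} V.~L. Klee. Some topological properties of convex sets. \emph{Trans. Amer. Math. Soc.}, 78:30--45, 1955.

\bibitem[MMMR18]{MMMR} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{Proceedings of STOC}, 2018. Theorem numbers refer to the full version, arXiv:1811.03591.

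\bibitem[TV99]{TV99} D.~A. Trotsenko and J.~V\"ais\"al\"a. Upper sets and quasisymmetric maps. \emph{Ann. Acad. Sci. Fenn. Math.}, 24:465--488, 1999.
\end{thebibliography}
}
\end{document}
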